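\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sh}{^{\langle 1\rangle}}
\newcommand{\td}{\operatorname{td}}

\begin{document}

\title{Finite controllability tests for complex rational discrete-time systems, and their limits over the reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rational discrete-time systems over the complex numbers whose inputs are restricted only by algebraic inequations. Controllability, dead-beat controllability to a constructible target, and reachability of all states from a constructible set are each shown to have a finite test. If the property holds, all required transfers take at most $N$ steps, where $N$ is computable from the dimensions and from the number and degrees of the defining polynomials. For algebraic coefficients the three properties are therefore decidable. On a Zariski open subset of $\C^n$, a system is controllable iff it is accessible from every state and its transition map is onto, and then $(n+1)r^*$ steps suffice, $r^*$ being the accessibility index. For real analytic systems with a connected input set, a finite accessibility index and an everywhere submersive transition map, the method gives a finite test for backward accessibility to the states that are not accessibility singular. For general real polynomial systems, controllability is shown to be $\Pi^1_1$-complete.
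\end{abstract}

\section{Introduction}

A linear system of dimension $n$ that is controllable at all is controllable in $n$ steps. For nonlinear systems, the definitions of controllability, dead-beat controllability and reachability involve input sequences of every length. If the dynamics is rational, each fixed length can be handled by quantifier elimination. The difficulty is to know when to stop.

For the weaker property of forward accessibility, a stopping rule was given by Sarafrazi, Pawluszewicz, Bartosiewicz and Kotta \cite{SPBK}. The sets $S_k$ of states that are not accessible in $k$ steps are algebraic and decreasing, so they stabilize, at the accessibility index $r^*$. This reasoning does not apply to controllability. The set of states that can be brought to a target within $k$ steps increases with $k$, is not closed, and obeys no chain condition.

\begin{example}\label{ex:intro}
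Let $x_1\sh=x_1-1+x_2u_1$ and $x_2\sh=x_2u_2$, where $\langle1\rangle$ marks the forward shift. A state with $x_2\ne0$ can be sent to the origin in one step, whereas $(k,0)$, $k\in\N$, needs $k$ steps. Over $\R$ or $\C$, every longer horizon adds a new state, and a test that waits for the sets to repeat never halts. This system is not dead-beat controllable, since $(-1,0)$ never reaches the origin. Over $\R$, long transfers can also occur in a controllable system: $x\sh=x-1+u^2$ needs $k$ steps to go from $k$ to $0$.
\end{example}

Our main result, Theorem \ref{thm:main}, says that over $\C$ the second behaviour is impossible, uniformly in the coefficients. There is a computable $N$, depending only on the dimensions and on the number and degrees of the polynomials involved, such that if some state needs more than $N$ steps to reach a constructible target, then some state never reaches it. The same holds for reachability from a constructible set and for controllability. No invertibility, accessibility or triangular structure is assumed. Poles and algebraic obstacles are allowed, but the inputs must otherwise be free. For controllability on an open subset of $\C^n$ we obtain an explicit criterion and the horizon $(n+1)r^*$ (Theorem \ref{thm:crit}).

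The proofs start from a dimension count. Prescribing the end point of a trajectory imposes only $n$ equations, so all but $n$ of its inputs can be taken generic, however long it is. A long shortest trajectory therefore contains a long stretch of generic inputs. We show that this stretch is trapped in a proper invariant subvariety of bounded degree, which allows an induction on the dimension.

We also examine what remains true over $\R$. It is suggested in \cite[Sec.~IV-A]{SPBK} that backward accessibility can be treated like forward accessibility, with submersivity in place of invertibility. We prove a finite test for analytic systems with finite index and connected input set, provided that the transition map is a submersion at every point and the target is not accessibility singular (Theorem \ref{thm:back}). Neither proviso can be dropped. Controllability of real polynomial systems is $\Pi^1_1$-complete, even among systems that satisfy both conditions of the complex criterion (Theorem \ref{thm:pi}).

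Algebraic geometry was brought to these questions in \cite{SR,Sontag}, where it is shown that the closure of the set reachable from an equilibrium is attained in boundedly many steps. A uniform horizon for accessibility of a polynomial system appears in \cite{SW}. Generic accessibility is characterized in \cite{AKM}, and forward and backward accessibility of invertible systems are compared in \cite{JS,AS}. The closest work on controllability is that of Ne\v{s}i\'c and Mareels \cite{NM98,NM99}, who test dead-beat controllability horizon by horizon and give criteria for structured classes of real polynomial systems. Planar bilinear systems are treated in \cite{Tie}. For systems without inputs, part (i) of Theorem \ref{thm:main} can be deduced from the effective difference Nullstellensatz \cite{OPS}. Undecidability results for real systems are found in \cite{BT,FOP}. We know of no earlier decision procedure for any of the three properties that covers all complex polynomial systems.

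Section \ref{II} fixes the notation. Section \ref{III} contains the dimension count and the controllability criterion, and Section \ref{IV} the main theorem. Real systems are the subject of Section \ref{V}. The Appendix lists two algorithms.

\section{Preliminaries}\label{II}

Until Section \ref{V}, the ground field is $\C$ and the topology is the Zariski topology. We consider
\begin{equation}\label{sys}
 x\sh(t)=\Phi(x(t),u(t)),\qquad (x(t),u(t))\in D.
\end{equation}
Here $X\subseteq\C^n$ is locally closed, $n\ge1$, and $D$ is an open subset of $X\times\C^m$. The map $\Phi=f/q$ sends $D$ into $X$, where $f$ is a vector of polynomials and the polynomial $q$ has no zero on $D$. Polynomial systems are the case $X=\C^n$, $D=X\times\C^m$, $q=1$.

Let $D_k\subseteq X\times\C^{km}$ be the open set of pairs $(x,\bu)$, $\bu=(u_0,\dots,u_{k-1})$, that generate a trajectory $x=x_0,\dots,x_k$ of (\ref{sys}). Such $\bu$ are called \emph{admissible} for $x$, and we write $x_k=\Phi^k(x,\bu)$. Let $\A_k(Y)$ be the set of states reached from $Y$ in exactly $k$ steps, and $\B_k(y)$ the set of states $x$ with $y\in\A_k(x)$. Closures are taken in $X$. By continuity,
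\begin{equation}\label{cl}
 \overline{\A_k(\overline Y)}=\overline{\A_k(Y)} .
\end{equation}
If $Y$ is irreducible, this set is irreducible or empty. We put $\dim\emptyset=-1$. A set $W$ is \emph{invariant} if $\A_1(W)\subseteq W$. The restriction of (\ref{sys}) to a closed invariant set is again of the form (\ref{sys}).

\begin{definition}
For $T,I\subseteq X$, with $\min\emptyset=\infty$, let
\begin{align*}
 \tau_T(x)&=\min\{k\ge0:\A_k(x)\cap T\ne\emptyset\},\\
 \sigma_I(y)&=\min\{k\ge0:y\in\A_k(I)\}.
\end{align*}
The system is \emph{dead-beat controllable to $T$} if $\tau_T$ is finite on $X$, and \emph{reachable from $I$} if $\sigma_I$ is finite on $X$. It is \emph{controllable} if it is dead-beat controllable to every point of $X$.
\end{definition}

No common bound on the transfer times is assumed, and the state is not required to stay in $T$.

\begin{definition}
Let $X$ be open in $\C^n$. The system is \emph{accessible from $x$ in $k$ steps} if $\A_k(x)$ is dense, or equivalently has a Euclidean interior point. It is \emph{accessible from $x$} if this holds for some $k$. The set of states from which it is not accessible in $k$ steps is denoted by $S_k$.
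\end{definition}

A subset of $\C^l$ is \emph{constructible of complexity at most $c$} if $l\le c$ and it is a Boolean combination of at most $c$ zero sets of polynomials of degree at most $c$. A system has complexity at most $c$ if $X$ and $D$ do, and $f,q$ have degree at most $c$. The coefficients are arbitrary. We call a quantity \emph{bounded} if it is at most a computable function of the complexity of the data.

Throughout, $F\subset\C$ is a countable algebraically closed field over which the data are defined. For a field $E$ and a tuple $a$, let $\td(a/E)$ be the transcendence degree of $E(a)$ over $E$. We use three standard facts; see \cite{Heintz} for the first and \cite{Mumford} for the others.

\emph{(F1)} A set defined from sets of bounded complexity by a first-order formula of bounded length has bounded complexity. Its closure has boundedly many irreducible components. The closure and its components are cut out by boundedly many polynomials of bounded degree. For algebraic coefficients, all these objects can be computed.

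\emph{(F2)} Let $E\supseteq F$ be countable, and let $Y$ be irreducible, locally closed and defined over $E$. A point $a\in Y$ is \emph{generic over $E$} if $\td(a/E)=\dim Y$. Such points exist. A constructible set defined over $E$ contains all of them if it meets $Y$ densely, and none otherwise. If $z\in X$ has coordinates in $E$, and $\bu$ is admissible for $z$ and generic in $\C^{km}$ over $E$, then $\Phi^k(z,\bu)$ is generic in $\overline{\A_k(z)}$ over $E$.

\emph{(F3)} The dimension of the image of a morphism from a smooth irreducible variety is the maximal rank of its differential, and this rank is attained on a dense open set. In particular, $\dim\A_k(x)$ is the maximal rank of $\partial\Phi^k/\partial\bu$ over the admissible $\bu$.

The projection $X\times\C^l\to X$ is an open map. Hence (F3) shows that the sets $\{x:\dim\A_k(x)<d\}$ are closed, and that their complexity is bounded when $k$ is.

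\section{Controllability Criteria}\label{III}

The first lemma is the dimension count mentioned in the Introduction.

\begin{lemma}\label{lem:block}
Let $y\in\A_k(x)$ with $k\ge s+(n+1)\ell$, where $s\ge0$ and $\ell\ge1$. There are a trajectory of length $k$ from $x$ to $y$ and an index $i$, $s\le i\le s+n\ell$, such that $(u_i,\dots,u_{i+\ell-1})$ is generic over $F(x,y,u_0,\dots,u_{i-1})$. Moreover, for $0\le j\le\ell$, every closed set defined over $F$ that contains $x_{i+j}$ contains $\A_j(x_i)$.
\end{lemma}

\begin{proof}
The admissible $\bu$ with $\Phi^k(x,\bu)=y$ form a nonempty set, cut out by $n$ equations in an open subset of $\C^{km}$. Its dimension is at least $km-n$, so it contains a point with $\td(\bu/F(x,y))\ge km-n$. Split $\bu$ into a head of length $s$, then $n+1$ blocks of length $\ell$, and a tail. The transcendence degree is the sum of the degrees of the pieces, each taken over $F(x,y)$ and the preceding pieces. If no block were generic, the sum would be at most $km-n-1$. This gives $i$. The last assertion follows from (F2).
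\end{proof}

The next lemma extends the $n$-step test for generic accessibility \cite{AKM,SPBK} to the dimension of the attainable sets on any irreducible variety. Its proof imitates the proof that the conditional entropy of a stationary Markov chain, given its initial state, is concave in time \cite[Ch.~4]{CT}.

\begin{lemma}\label{lem:concave}
Let $X$ be irreducible and $\A_1(X)$ dense in $X$. Let $d_k=\dim\A_k(x)$ for $x$ generic in $X$ over $F$. Then $d_k=d_n$ for all $k\ge n$.
\end{lemma}

\begin{proof}
By (F2), $d_k$ does not depend on the generic point. Take $x_0$ generic, and inputs $u_0,u_1,\dots$ whose coordinates are algebraically independent over $F(x_0)$. By (\ref{cl}), every $\A_k(X)$ is dense. So these inputs are admissible, and every $x_i$ is generic in $X$ over $F$. By (F2),
\[
 \td(x_j/E)=d_{j-i}\qquad(j\ge i)
\]
whenever $F(x_i)\subseteq E\subseteq F(x_0,u_0,\dots,u_{i-1})$. Write $t(\cdot)=\td(\cdot/F(x_0))$. Transcendence degree is submodular, so for $k\ge1$
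\[
 t(x_1,x_k,x_{k+1})+t(x_{k+1})\le t(x_1,x_{k+1})+t(x_k,x_{k+1}).
\]
The left side is $2d_1+d_{k-1}+d_{k+1}$, and the right side is $2d_1+2d_k$. Thus the integers $d_{k+1}-d_k$ do not increase with $k$. Since $0\le d_k\le n$ for all $k$, none of them is negative and at most $n$ are positive.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $X$ be a nonempty open subset of $\C^n$. The system (\ref{sys}) is controllable if and only if it is accessible from every state and $\Phi(D)=X$. In that case there is a least $r^*$ with $S_{r^*}=\emptyset$, and every state can be steered to every state in exactly $(n+1)r^*$ steps. No horizon shorter than $r^*$ suffices for all transfers.
\end{theorem}

\begin{proof}
Suppose that the system is controllable. Every state is reached from a different one, so $\Phi$ is onto. From any $x$ we can reach a point that is generic over $F(x)$, say in $k$ steps, and then $\A_k(x)$ is dense.

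Conversely, assume the two conditions. As $\Phi$ is onto, (\ref{cl}) gives $S_{k+1}\subseteq S_k$. These sets are closed and have empty intersection, so $r^*$ exists. Put $k=(n+1)r^*$ and fix $y\in X$. By surjectivity, $y$ is the end point of some trajectory of length $k$. Apply Lemma \ref{lem:block} with $s=0$ and $\ell=r^*$. Since $\A_{r^*}(x_i)$ is dense, (F2) shows that $x_{i+r^*}$ is generic in $X$ over $F(y)$. It belongs to $\B_{k-i-r^*}(y)$, which is constructible over $F(y)$ and is therefore dense. For an arbitrary $x\in X$, the set $\A_{i+r^*}(x)$ is dense too. Two dense constructible subsets of $X$ meet, so $y\in\A_k(x)$.

Finally, if all transfers take at most $j$ steps, the first paragraph gives $S_j=\emptyset$, so $j\ge r^*$.
\end{proof}

The condition on accessibility is checked as in \cite{SPBK}. Let $\Phi$ be onto and let $k\ge n$ be the first integer with $S_k=S_{k+1}$. If $S_k=X$, Lemma \ref{lem:concave} shows that generic states are never accessible. Otherwise $S_k$ is a proper closed set, and it is invariant because $\A_1(S_{k+1})\subseteq S_k$. So the system is accessible from every state iff $S_k=\emptyset$. This is Algorithm 1.

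\begin{example}\label{ex:sharp}
The factor $n+1$ cannot be lowered. Let $X=\C^n$, $m=n$, and
\[
 x_i\sh=x_{i+1}+u_iu_n\quad(i<n),\qquad x_n\sh=u_n,
\]
where $D$ is given by $(x_1,u_n)\ne(1,0)$. All states with $x_n\ne0$ are reached in one step from anywhere, so $r^*=1$, and $\Phi$ is onto. A step that ends with $x_n=0$ has $u_n=0$ and is a pure shift. By induction, the states in $\B_k(0)$, $k<n$, have $x_{k+1}=\dots=x_n=0$. From a state with $x_1=1$, the first step must produce $x_n\ne0$. Reaching the origin from it therefore takes $n+1$ steps.
\end{example}

\section{Finiteness conditions of controllability}\label{IV}

Dead-beat controllability and reachability do not imply accessibility from all states. The transfers may have to run inside the singular set, and the system need not even be generically accessible. A uniform horizon exists nevertheless.

\begin{theorem}\label{thm:main}
There is a computable function $N$ with the following property. Let the complex system (\ref{sys}) and the constructible sets $T,I\subseteq X$ have complexity at most $c$.
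\begin{enumerate}
\item[(i)] If the system is dead-beat controllable to $T$, then $\tau_T\le N(c)$ on $X$.
\item[(ii)] If it is reachable from $I$, then $\sigma_I\le N(c)$ on $X$.
\item[(iii)] If it is controllable, then any state can be steered to any other in at most $N(c)$ steps.
\end{enumerate}
\end{theorem}

Part (iii) is part (i) applied to each single point. The other two parts need a uniform version of the stabilization theorem of \cite{SPBK}. For a closed set $V\subseteq X$, put
\[
 V^{(k)}=\{x:\A_j(x)\subseteq V\text{ for }0\le j\le k\}.
\]
The intersection $V^{(\infty)}$ of these sets is the largest invariant subset of $V$. To obtain uniformity, we treat the coefficients as states, a device also used in \cite{NY}.

\begin{lemma}\label{lem:chain}
The sets $V^{(k)}$ are closed, and $V^{(\nu)}=V^{(\infty)}$ for some bounded $\nu\ge1$. In particular, $V^{(\infty)}$ has bounded complexity, and every state outside it has a trajectory that is outside $V$ at some time $j\le\nu$.
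\end{lemma}

\begin{proof}
The complement of $V^{(k)}$ is a union of projections of open sets, so it is open. Also, $x\in V^{(k+1)}$ iff $x\in V$ and $\A_1(x)\subseteq V^{(k)}$. Hence the decreasing chain is constant from its first repetition on.

By (F1), there are boundedly many polynomials $h_a(x)$ and $g_b(x,u)$ of bounded degree such that $V$ is given in $X$ by the vanishing of all $h_a$, and $D$ is given in $X\times\C^m$ by the nonvanishing of some $qg_b$. Replace the coefficients of $f,q,h_a,g_b$ by additional state variables that remain constant in time, and let $x$ range over $\C^n$. This gives one system and one closed set, both defined over $\Q$ and determined by the bound on the complexity. Their chain stabilizes by Hilbert's basis theorem, and its first repetition can be found by quantifier elimination. Fixing the coefficients and intersecting with $X$ gives back the chain $V^{(k)}$, because trajectories that start in $X$ stay in $X$.
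\end{proof}

\subsection{Dead-beat controllability}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Write $\tau=\tau_T$. We use induction on $e=\dim X$, simultaneously for all systems and targets. The case $X=\emptyset$ is trivial. Restricting to a closed invariant set $W$, with target $T\cap W$, does not change $\tau$ on $W$. So we may assume:
\begin{itemize}
\item[(H)] $\tau$ is bounded on every closed invariant set of bounded complexity and of dimension less than $e$.
\end{itemize}

\emph{Step 1: reduction to an irreducible $X$ with $\A_1(X)$ dense.}
Let $X_1,\dots,X_h$ be the components of $X$. For each $a$, choose $a'$ with $\A_1(X_a)\subseteq X_{a'}$. After $h$ iterations, the map $a\mapsto a'$ has entered a cycle, whose length divides $p=h!$. Thus, at time $h$, every trajectory is in a component with $\A_p(X_a)\subseteq X_a$.

For such a component, the sets $\overline{\A_{jp}(X_a)}$ decrease with $j$ and are irreducible or empty. By (\ref{cl}), each determines the next. They are therefore constant for $j\ge n+1$. Their limit $Y_a$ has bounded complexity, and $\A_p(Y_a)$ is a dense subset of $Y_a$.

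On a nonempty $Y_a$, consider the system with transition map $\Phi^p$, inputs in $\C^{pm}$, and target $\{x\in Y_a:\tau(x)<p\}$. It has bounded complexity. It is dead-beat controllable, since a shortest trajectory to $T$ is in the new target at the last multiple of $p$ that does not exceed its length. Suppose that $N_0$ steps suffice for all these systems. Then $\tau\le p(N_0+1)$ on each $Y_a$. Every trajectory of length at least $h+(n+1)p$ is in some $Y_a$ at that time. Applying this to shortest trajectories gives
\[
 \tau\le h+(n+1)p+p(N_0+1)\quad\text{on }X.
\]
From now on we may thus assume that $X$ is irreducible and $\A_1(X)$ is dense in $X$.

\emph{Step 2: generic states.}
With $d_k$ as in Lemma \ref{lem:concave}, let
\[
 S=\{z\in X:\dim\A_n(z)<d_n\}.
\]
This is a proper closed subset of $X$, defined over $F$ and of bounded complexity. Take $\nu$ from Lemma \ref{lem:chain} for $S$, and put $\ell=\nu+n$. By (H), $\tau\le N'$ on $S^{(\infty)}$ for some bounded $N'$.

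The sets $\{\tau\le j\}$ are constructible over $F$, so $\tau$ takes a single value $k$ at all generic points of $X$. We claim that
\begin{equation}\label{N1}
 k\le N_1:=(n+1)\ell+N' .
\end{equation}
We may suppose that $k\ge(n+1)\ell$. Let $x$ be generic and $y\in\A_k(x)\cap T$. Take the trajectory and the index $i\le n\ell$ given by Lemma \ref{lem:block} with $s=0$. This trajectory is a shortest one, so $\tau(x_j)=k-j$. Hence no $x_j$ with $j\ge1$ is generic in $X$ over $F$. It follows that
\begin{equation}\label{thin}
 \td(x_j/F(x))<d_j\qquad(1\le j\le k).
\end{equation}
Indeed, $x_j$ lies in a proper closed subset of $X$ defined over $F$. If $x_j$ were generic in $\overline{\A_j(x)}$ over $F(x)$, this subset would contain $\A_j(x)$. But the end point of a generic input sequence applied at $x$ is generic in $X$.

Now let $i\le t\le i+\nu$ and $E_t=F(x,y,u_0,\dots,u_{t-1})$. The inputs $u_t,\dots,u_{t+n-1}$ lie in the generic block, so they are generic over $E_t$. By (F2), (\ref{thin}) and Lemma \ref{lem:concave},
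\begin{align*}
 \dim\A_n(x_t)&=\td(x_{t+n}/E_t)\\
 &\le\td(x_{t+n}/F(x))<d_{t+n}=d_n .
\end{align*}
So $x_i,\dots,x_{i+\nu}\in S$. By the last assertion of Lemma \ref{lem:block}, $x_i\in S^{(\nu)}=S^{(\infty)}$. Therefore $k=i+\tau(x_i)\le n\ell+N'$, which proves (\ref{N1}).

\emph{Step 3: all states.}
Let $V$ be the closure of $\{\tau>N_1\}$. It has bounded complexity, and $V\ne X$ by (\ref{N1}). By (H), $\tau$ is bounded on $V^{(\infty)}$. By Lemma \ref{lem:chain}, every other state can be brought out of $V$ in a bounded number of steps, and then reaches $T$ in at most $N_1$ further steps.

Each bound above is obtained by composing the computable functions of (F1) and Lemma \ref{lem:chain} with the bound for dimension $e-1$. The recursion is the same for every $e$, and $e\le c$, so the final bound is computable from $c$.
\end{proof}

\subsection{Reachability}

Here the trajectory may enter an invariant subvariety through a small set and spread out only later. The next lemma bounds the time that this takes.

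\begin{lemma}\label{lem:spread}
Let $Z\subseteq X$ be closed and let $Y$ be a component of $Z$. There is a number $\mu$, bounded in terms of the system and $Z$, with the following property. If $J\subseteq Z^{(\infty)}$ is constructible and $\A_k(J)\cap Y$ is dense in $Y$ for some $k$, then this holds for some $k\le\mu$.
\end{lemma}

\begin{proof}
Let $e=\dim Y$, and let $Z'$ be the union of the other components of $Z$. On $X\times\C^{n\times e}$ consider the lifted system
\[
 x\sh=\Phi(x,u),\qquad
 M\sh=\frac{\partial\Phi}{\partial x}M+\frac{\partial\Phi}{\partial u}C,
\]
with inputs $u$ and $C\in\C^{m\times e}$. Let $O$ be the open set on which $x\notin Z'$ and $\operatorname{rank}M=e$. Write $J$ as a finite union of smooth irreducible locally closed sets $J_b$. Call $(x,M)$ \emph{initial} if, for some $b$, we have $x\in J_b$ and the columns of $M$ are tangent to $J_b$ at $x$.

Let $\varphi_b$ be the restriction of $\Phi^k$ to $D_k\cap(J_b\times\C^{km})$. Its values lie in $Z$. By the chain rule, the columns of $M$ after $k$ steps from an initial state are images of tangent vectors under $d\varphi_b$, and these $e$ vectors can be chosen freely. So $O$ is reached from an initial state in $k$ steps iff some $\varphi_b$ has rank at least $e$ at a point whose image is outside $Z'$.

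The closure of the image of $\varphi_b$ is irreducible and contained in $Z$. By (F3), the last condition therefore says that this closure equals $Y$ for some $b$. This holds iff $\A_k(J)\cap Y$ is dense in $Y$.

Finally, apply Lemma \ref{lem:chain} to the lifted system and the complement of $O$. Any lifted state from which $O$ can be reached has a trajectory that reaches it within a bounded number $\mu$ of steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Write $\sigma=\sigma_I$, and let $Z_j$ be the closure of $\{\sigma>j\}$. We show that if $j$ is bounded and $Z_j\ne\emptyset$, then $\dim Z_{j'}<\dim Z_j$ for some bounded $j'$. Starting from $j=0$, at most $n+1$ applications then give an empty set.

The set $Z=Z_j$ has bounded complexity and is defined over $F$, as are its components. Take $\nu$ from Lemma \ref{lem:chain} for $Z$, and take $\mu$ from Lemma \ref{lem:spread}, valid for all components of $Z$. Put
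\[
 j'=j+1+(n+1)\nu+\mu .
\]
Let $y$ be generic over $F$ in a component $Y$, and suppose that $k=\sigma(y)>j'$. Choose $x\in I$ with $y\in\A_k(x)$, and apply Lemma \ref{lem:block} with $s=j+1$ and $\ell=\nu$. The resulting trajectory is a shortest one from $I$, so $\sigma(x_t)=t$. Thus $x_t\in Z$ for all $t>j$. The generic block then shows that $x_i\in Z^{(\nu)}=Z^{(\infty)}$, where $i\le j+1+n\nu$.

The set $J=\A_i(I)\cap Z^{(\infty)}$ is constructible over $F$, and $y\in\A_{k-i}(J)$. As $y$ is generic, $\A_{k-i}(J)\cap Y$ is dense in $Y$. By Lemma \ref{lem:spread} and (F2), $y\in\A_{k'}(J)$ for some $k'\le\mu$. Hence $\sigma(y)\le i+\mu\le j'$, a contradiction.

So the subset $\{\sigma>j'\}$ of $Z$, which is constructible over $F$, contains no generic point of any component of $Z$. Its closure has smaller dimension than $Z$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:dec}
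For complex systems (\ref{sys}) and constructible sets $T,I$ with algebraic coefficients, controllability, dead-beat controllability to $T$ and reachability from $I$ are decidable. In a family in which the dimensions, the degrees and the Boolean descriptions are fixed, the complex coefficient vectors for which any one of these properties holds form a constructible set that can be computed.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, each property is equivalent to a first-order formula in the coefficients that involves only trajectories of length at most $N(c)$. Eliminate the quantifiers.
\end{proof}

Thus each such family has a necessary and sufficient criterion made of finitely many polynomial equations and inequations in the coefficients, as linear systems do. Algorithm 2 decides dead-beat controllability without computing $N(c)$.

\begin{remark}
It is essential that the properties concern all states. For $x\sh=x+1$, the single transfer from $0$ to $k$ takes $k$ steps, although the complexity is fixed. It is also essential that no equations are imposed on the input. Let $x\sh=(u_1+\dots+u_n)(x+u)$ on $\C^n$, with $u$ restricted to $0$ and the standard basis vectors. Each step resets the state or increments one coordinate. For an integer polynomial $P$, this system is dead-beat controllable to $\{P=0\}$ iff $P$ has a zero in $\N^n$, which is undecidable \cite{Mat}.
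\end{remark}

\section{The real case}\label{V}

We now use the Euclidean topology. Let $X\subseteq\R^n$ and $U\subseteq\R^m$ be open, with $U$ connected, and let $\Phi:X\times U\to X$ be analytic. As in \cite{SPBK}, the system is accessible from $x$ in $k$ steps if $\A_k(x)$ has an interior point. The set $S_\infty$ of \emph{accessibility singular} states, for which there is no such $k$, is invariant. The system is \emph{backward accessible to $y$} if $\bigcup_k\B_k(y)$ has an interior point. The sets $\B_k(y)$ are $\sigma$-compact, so by Baire's theorem this means that one of them has an interior point.

\subsection{Backward accessibility}

In this subsection, $r\ge1$ is an integer such that the system is accessible in $r$ steps from every state outside $S_\infty$. For generically accessible rational systems, the accessibility index is such an integer \cite{SPBK}.

\begin{theorem}\label{thm:back}
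Let $\Phi$ be a submersion at every point of $X\times U$, and let $y\notin S_\infty$. If $y$ is the end point of a trajectory of length $(n+1)r$, then $\B_j(y)$ has an interior point for some $j\le nr$. Consequently, the system is backward accessible to $y$ iff $\B_j(y)$ has an interior point for some $j<(n+1)r$.
\end{theorem}

\begin{proof}
Put $k=(n+1)r$. The map $\Phi^k$ is a composition of submersions. Hence $P=(\Phi^k)^{-1}(y)$ is a nonempty submanifold of $X\times U^k$ of dimension $km$. For $0\le a\le n+1$, let $\pi_a$ be the projection of $P$ to $(x_0,u_0,\dots,u_{ar-1})$. On some nonempty open part of $P$, each $\pi_a$ has a constant rank $\rho_a$. We have $\rho_0\le n$, $\rho_{n+1}=(n+1)rm$, and $\rho_{a+1}-\rho_a\le rm$. So $\rho_{a+1}-\rho_a=rm$ for some $a$.

Along a local fibre of $\pi_a$, the state $x_{ar}$ is fixed, and the next $r$ inputs cover an open subset of $U^r$. Since $S_\infty$ is invariant and $y\notin S_\infty$, the system is accessible from $x_{ar}$ in $r$ steps. By Sard's theorem, analyticity and connectedness of $U$, the map $\Phi^r(x_{ar},\cdot)$ has rank $n$ on a dense subset of $U^r$. So the states $x_{(a+1)r}$ obtained along the fibre cover an open set. All of them lie in $\B_{(n-a)r}(y)$. This proves the first assertion. The second follows because a nonempty $\B_j(y)$ with $j\ge k$ provides a trajectory of length $k$ ending at $y$.
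\end{proof}

The real system of Example \ref{ex:sharp}, with unrestricted inputs, shows that $nr$ is attained for $r=1$.

\begin{corollary}
Let $\Phi$ be a submersion at every point, and suppose that the pairs $(x,y)$ with $y\in\A_k(x)$ are dense in $X\times X$ for some $k$. The real system is then controllable iff $S_\infty=\emptyset$ and $\Phi$ is onto. In that case every transfer takes at most $(n+1)r+k$ steps.
\end{corollary}

\begin{proof}
The conditions are necessary, the first by Baire's theorem. If they hold, then for all $x$ and $y$ the sets $\A_r(x)$ and $\B_j(y)$, for some $j\le nr$, have interior points. Some point of the first is joined to some point of the second in $k$ steps.
\end{proof}

\begin{example}
The condition $y\notin S_\infty$ is needed. On $\R^2$, with $u\in\R$ and $w=1-x_2u$, let
\[
 x_1\sh=w(x_1-1)+x_2^2,\qquad x_2\sh=wx_2 .
\]
This map is a submersion everywhere. Where $w\ne0$, vary $x_1$ and one of $x_2,u$. Where $w=0$, we have $x_2\neq0$ and can use $x_2,w$ as coordinates.

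The line $x_2=0$ is invariant, and on it $x_1\sh=x_1-1$. From a state off the line, the Jacobian of the two-step map with respect to $(w(0),w(1))$ at $w(1)=0$ is $2w(0)^2x_2^3$. So $S_\infty$ is this line, and $r=2$.

Every state off the line can be sent to $\{x_2=1\}$, then to $(1,0)$, and on to $(-k,0)$, $k\in\N$. However, the line can be entered only at points with $x_1>0$. Thus the system is backward accessible to $(-k,0)$, but not in $k+1$ steps or fewer.
\end{example}

\subsection{Absence of a finite test}

A decision problem is $\Pi^1_1$ if it can be expressed by one universal quantifier over the reals followed by an arithmetical condition. Deciding whether a primitive recursive tree of finite sequences of positive integers has no infinite branch is $\Pi^1_1$-complete \cite[Ch.~16]{Rogers}. For a $\Pi^1_1$-complete problem, neither the positive nor the negative instances can be enumerated by an algorithm.

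\begin{theorem}\label{thm:pi}
Consider polynomial systems with rational coefficients, $X=\R^n$ and $U=\R^m$, where $n$ and $m$ may vary. Controllability and backward accessibility to every state are both $\Pi^1_1$-complete. Hardness holds already for systems that are accessible in one step from every state and have $\Phi$ onto. For one fixed system of this kind, backward accessibility to a given integer state is undecidable.
\end{theorem}

\begin{proof}
Both properties say that every point of a real space lies in some member of a computable sequence of semialgebraic sets. So they are $\Pi^1_1$.

For hardness we use the familiar coding of branches by continued fractions. Given a tree, let $\mathcal M$ be the following program with input $\xi\in\R$. It halts at once unless $0<\xi<1$. Otherwise it computes the partial quotients $a_1,a_2,\dots$ of $\xi$. It halts when the expansion ends or when $(a_1,\dots,a_j)$ is not in the tree. Then $\mathcal M$ halts on all inputs iff the tree has no infinite branch. Counter machines simulate Turing machines \cite{Minsky}, so $\mathcal M$ needs only finitely many real registers, field operations and sign tests.

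Represent the configurations by points $z\in\R^d$, with one coordinate for the instruction label and one for a read-only copy of $\xi$. Let $H$ be the set of points with the halting label. Write $z\to z'$ if $z'$ is the successor of $z$, or $z'=z$, or $z'$ is the initial configuration for the input stored in $z$. This relation is semialgebraic. Every $z\in\R^d$ has a path to $H$ iff $\mathcal M$ halts on all inputs.

The system will have states $(z,\eta)\in\R^d\times\R^2$ and will run these paths backward. Consider the semialgebraic condition
\begin{equation}\label{valid}
 v\in H,\quad\text{or}\quad \eta=0\text{ and }v\to z .
\end{equation}
Using slack variables $w$, products and sums of squares, we can construct a polynomial $Q$ over $\Q$ such that (\ref{valid}) holds iff $Q(z,\eta,v,w)=0$ for some real $w$.

The map $\psi(a,b)=(ab-1,\ a^2(ab-1)-b)$, taken from \cite{FG}, has image $\R^2\setminus\{0\}$. Indeed, if its first coordinate is $0$, the second is $-b$, an arbitrary nonzero number. To attain $(\alpha,\beta)$ with $\alpha\ne0$, put $b=a^2\alpha-\beta$ and solve the cubic $a(a^2\alpha-\beta)=1+\alpha$. With inputs $v,w,s,a,b$, define
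\[
 z\sh=v,\qquad \eta\sh=\bigl(Q(z,\eta,v,w)^2+s^2\bigr)\psi(a,b).
\]
From any state, every state with $\eta\ne0$ is reached in one step, and $(v,0)$ is reached in one step iff (\ref{valid}) holds. So the system is accessible in one step from every state. The loops $z\to z$ make $\Phi$ onto.

If $z$ has a path to $H$, then $(z,0)$ is reached from every state, by following that path backward. Conversely, let $(z,0)$ be reached from a state with $\eta\ne0$. After the last state with $\eta\ne0$, the $z$-component is in $H$. By (\ref{valid}) and induction, every later $z$-component has a path to $H$.

The set $\{\eta=0\}$ has no interior point. Hence the system is backward accessible to $(z,0)$ iff $z$ has a path to $H$. Controllability and backward accessibility to every state are therefore both equivalent to the absence of an infinite branch. For the last assertion, take for $\mathcal M$ a universal counter machine, and for $z$ its initial configuration with an integer input.
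\end{proof}

These systems are generically submersive and have $S_\infty=\emptyset$. A finite horizon for backward accessibility would make the last problem decidable by Tarski's theorem. So submersivity at every point cannot be replaced by generic submersivity in Theorem \ref{thm:back}.

\section{Conclusion}

For complex rational systems with inputs restricted only by inequations, controllability, dead-beat controllability and reachability are decided by a number of steps that does not depend on the coefficients. On an open subset of $\C^n$, controllability amounts to accessibility from every state together with surjectivity, and its horizon lies between $r^*$ and $(n+1)r^*$. Over $\R$, the same dimension count gives a finite test for backward accessibility of everywhere submersive systems at nonsingular targets, while controllability of general polynomial systems is $\Pi^1_1$-complete. We have shown that $N(c)$ is computable, but have not determined its growth.

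\section{Appendix}

Both algorithms assume algebraic coefficients and use (F1). Algorithm 1 applies when $X$ is a nonempty open subset of $\C^n$.

\begin{algorithm}[H]
\caption{(Controllability)}
\begin{algorithmic}[1]
\State if $\Phi(D)\ne X$, return ``no''
\State find the first $k\ge n$ with $S_k=S_{k+1}$
\State if $S_k\neq\emptyset$, return ``no''
\State return the horizon $(n+1)k$
\end{algorithmic}
\end{algorithm}

Algorithm 2 follows the proof of Theorem \ref{thm:main}(i) and returns either a bound on $\tau_T$ or ``no''. A ``no'' from an inner call is returned at once. The calls in lines 4 and 7 lower the dimension, so the algorithm terminates.

\begin{algorithm}[H]
\caption{(Dead-beat controllability to $T$)}
\begin{algorithmic}[1]
\State if $X=\emptyset$, return $0$
\State if $X$ is reducible or $\A_1(X)$ is not dense, run lines 3--8 on each system $Y_a$ of Step 1; return the bound of Step 1 if it holds on $X$, and ``no'' otherwise
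\State compute $S$ and the first $\nu\ge1$ with $S^{(\nu)}=S^{(\nu+1)}$
\State $N'\leftarrow$ result on $S^{(\nu)}$; $N_1\leftarrow(n+1)(\nu+n)+N'$
\State $V\leftarrow\overline{\{\tau_T>N_1\}}$; if $V=X$, return ``no''
\State find the first $\nu'$ with $V^{(\nu')}=V^{(\nu'+1)}$
\State $N''\leftarrow$ result on $V^{(\nu')}$
\State return $\max(N'',\nu'+N_1)$
\end{algorithmic}
\end{algorithm}

\end{document}
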